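# A Tight Rate and the Optimal Minibatch Size for the Minibatch Stochastic Three Points Method on Smooth Nonconvex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The minibatch stochastic three points method (MiSTP) moves to the best of three points, as judged on a random minibatch. Boucherouite et al. (2022) asked for a rule that gives its optimal minibatch size. We derive such a rule for the worst case over smooth nonconvex finite sums in $\mathbb R^d$. Directions are uniform on the sphere, minibatches are sampled with replacement, and the error is the expected gradient norm at a uniformly chosen iterate.

Suppose that the components are $L$-smooth, their gradients lie within $G$ of the full gradient, the initial gap is at most $\Delta$, and $G^2\le L\Delta$. With minibatch size $b$ and the best constant stepsize, the worst-case error after $K\ge d$ iterations is, up to absolute constants,

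$$\sqrt{\frac{dL\Delta}{K}}+\Big(\frac{dL\Delta G^2}{bK}\Big)^{1/4}+\frac{G}{b^{3/4}}.$$

A minibatch size of order $(G/\varepsilon)^{4/3}$ is therefore necessary and sufficient for accuracy $\varepsilon$. The best earlier analysis needs $(G/\varepsilon)^2$. The optimal sizes are those between the cube root and the square root of the normalized evaluation budget.

We also obtain tight rates for noise with $p\ge2$ moments and for a majority vote among several workers. Finally, the error floor $b^{-3/4}$ binds every nontrivial memoryless method that chooses a bounded step from the ranking of nearby points on one fresh minibatch.

## 1 Introduction

We study the finite-sum problem

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}$$

where the $f_i$ are smooth, possibly nonconvex, and available only through their values. The stochastic three points method (STP) of Bergou et al. (2020) draws a direction $s$ and keeps the best of $x$, $x+\alpha s$ and $x-\alpha s$. Boucherouite et al. (2022) introduced MiSTP, which makes this choice on a random minibatch of $b$ components. In their experiments the best $b$ was usually neither $1$ nor $n$. They left open a rule for choosing $b$, and an extension to distributed learning.

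The minibatch size matters because a comparison ignores magnitudes. A minibatch loss is unbiased, but the point that it prefers can be the wrong one most of the time. MiSTP thus has an error floor that smaller steps and more iterations do not remove.

Under a bound on the variance of the values, the analysis of Boucherouite et al. needs $b$ of order $d^2\varepsilon^{-4}$ to bring the gradient norm down to $\varepsilon$. Chayti et al. (2025) analyze a two-point variant under bounded gradient variance. They need $b$ of order $\varepsilon^{-2}$ and $O(d\varepsilon^{-4})$ evaluations in total, the same total as the gradient estimation method of Ghadimi and Lan (2013). Both analyses make the minibatch noise smaller than the signal. We show that this requirement can be relaxed when the noise has more than two moments, and we determine by how much.

Similar floors arise for normalized SGD and signSGD. Hazan et al. (2015) use a rare large sample to show that normalized SGD can fail when $b$ is of order $1/\varepsilon$. Yang et al. (2023) give a smooth nonconvergent example, and Hübler et al. (2025) treat noise with at most two moments. Bernstein et al. (2019) analyze majority vote under symmetric unimodal noise. Chen et al. (2026) note that exact comparisons on single samples need not identify the gradient direction.

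The closest precursor of our upper bound is due to Safaryan and Richtárik (2021, Lemma 3). They use the Berry–Esseen theorem to find a minibatch size, depending on the point and the coordinate, above which a sign is more often right than wrong. Yin et al. (2018) and Minsker (2019) control the bias of a median of means in the same way. We use this idea, and our main lower bound uses the rare sample of Hazan et al. as one ingredient. These arguments point to a bias of order $1/b$. The true floor is larger, because the method can climb quickly where the noise is low and must descend slowly where it is high.

### 1.1 Contributions

All results concern $L$-smooth components whose gradient noise has a uniformly bounded moment of order $p\in[2,\infty]$. The exponents below are for $p=\infty$.

- **A tight rate.** We determine the worst-case average gradient norm of MiSTP with the best constant stepsize, up to absolute constants, when $G^2\le L\Delta$ and $K\ge d$ (Theorem 2). The dependence on $d$ is included.
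- **A rule for the minibatch size.** In the same setting, with a normalized budget $T$, the size $b$ is optimal up to constants exactly when $T^{1/3}\lesssim b\lesssim T^{1/2}$ (Corollary 1).
- **The error floor.** For every vanishing, nonsummable stepsize sequence, the worst-case limiting average gradient norm, weighted by the stepsizes, has order $b^{-3/4}$. The same holds for normalized SGD. With $M$ voting workers that sample from the same data, the order is $b^{-3/4}M^{-1/4}+b^{-1}$ (Theorem 3).
- **Limits for other methods.** No nontrivial memoryless ranking method with bounded steps has a smaller floor than MiSTP, up to constants (Theorem 4).

### 1.2 Outline

Section 2 presents the method, the assumptions and the key lemma. Section 3 states the complexity results. Section 4 builds the problem responsible for the exponent $3/4$, and Section 5 concludes. Appendix A contains the remaining proofs.

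### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $x^{(j)}$ for the $j$th coordinate of $x$. The letters $c,C$ denote positive absolute constants, and $\lesssim$ and $\asymp$ hide only such constants. A minibatch $\mathcal B$ consists of $b$ independent uniform indices, and $f_{\mathcal B}=\frac1b\sum_{i\in\mathcal B}f_i$.

The distribution $\mathcal D$ is uniform on the unit sphere, and $\mu=\mathbf E_{s\sim\mathcal D}|s^{(1)}|$. If $z$ is a standard Gaussian vector, then $\mu\,\mathbf E\|z\|=\sqrt{2/\pi}$. We have $\sqrt{2/(\pi d)}\le\mu\le1/\sqrt d$.

## 2 MiSTP method

We state the method for an odd number $M$ of workers. For $M=1$ it is the method of Boucherouite et al., without modification.

> **Algorithm 1: MiSTP with $M$ workers**
>
> **Initialization.** Choose $x_0\in\mathbb R^d$ and deterministic stepsizes $\alpha_k>0$.
>
> **For** $k=0,1,2,\dots$
>
> 1. Draw $s_k\sim\mathcal D$ and set $x_\pm=x_k\pm\alpha_ks_k$.
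> 2. Each worker draws an independent minibatch $\mathcal B$ and votes for a minimizer of $f_{\mathcal B}$ over $\{x_-,x_k,x_+\}$. Ties are broken by a fixed rule.
> 3. Let $x_{k+1}$ be the point with more than $M/2$ votes, or $x_k$ if there is none.

**Assumption 1.** Each $f_i$ has an $L$-Lipschitz gradient, and $f_*=\inf f>-\infty$.

**Assumption 2.** There are $p\in[2,\infty]$ and $G>0$ such that, for all $x$,

$$\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^p\Big)^{1/p}\le G.$$

For $p=\infty$ the left side is the maximum over $i$.

The case $p=2$ is bounded variance. The case $p=\infty$ covers Lipschitz losses with a common regularizer, such as regularized logistic regression. It also covers $L$-smooth losses with values in $[0,1]$, since these satisfy $\|\nabla f_i\|^2\le2L$.

Three quantities govern the results:

$$\theta=G\,b^{-1+1/p},\qquad \nu=\frac{G}{\sqrt{bM}},\qquad \Gamma=\max\{\theta,\sqrt{\theta\nu}\}. \tag{2}$$

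Here $\theta$ measures the bias of a comparison, $\nu$ is the noise level of an iteration, and $\Gamma$ will be the floor. Note that $G/b\le\theta\le\Gamma\le G/\sqrt b$. For $M=1$ we have $\Gamma=Gb^{-3/4+1/(2p)}$.

### 2.1 Comparisons along a random direction

By smoothness, $f_{\mathcal B}(x\pm\alpha s)$ differs from $f_{\mathcal B}(x)\pm\alpha\langle\nabla f_{\mathcal B}(x),s\rangle$ by at most $L\alpha^2/2$. Hence

$$\pm\langle\nabla f_{\mathcal B}(x),s\rangle>L\alpha/2\quad\Longrightarrow\quad\text{the worker votes for }x_\mp. \tag{3}$$

For $A\in[-1,1]$ let $\mathrm{Maj}(A)=2\,\mathbf P\big(\mathrm{Bin}(M,\tfrac{1+A}2)>\tfrac M2\big)-1$. This function is odd and increasing. Appendix A.1 shows that

$$\max\Big\{A,\ \tfrac13\min\{1,\sqrt M A\}\Big\}\le \mathrm{Maj}(A)\le\sqrt M A\qquad(0\le A\le1). \tag{4}$$

For a real random variable $Y$ with standard deviation $\tau>0$, define

$$r(Y)=\tau\,\sup_{w}\Big|\mathbf P\Big(\frac{Y-\mathbf EY}{\tau}\le w\Big)-\Phi(w)\Big|,$$

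where $\Phi$ is the standard normal distribution function. Set $r(Y)=0$ if $\tau=0$. Note that $r(-Y)=r(Y)$.

**Lemma 1.** Let $Y$ have mean $t\ge0$ and standard deviation $\tau$, and let $h\ge0$. Then, with $0/0=0$,

$$t\,\mathrm{Maj}\big(2\mathbf P(Y>h)-1\big)\ge\frac1{15}\cdot\frac{t^2}{t+\tau/\sqrt M}-9\big(r(Y)+h\big).$$

*Proof.* See Appendix A.1. ∎

The signal along a random direction has size $\mu\|\nabla f\|$. The next lemma shows that the bias shrinks by the same factor $\mu$, whatever the covariance of the noise. This is why the floor does not depend on $d$.

**Lemma 2.** Let Assumption 2 hold and fix $x$. For fixed $s$, let $Y_s=\langle\nabla f_{\mathcal B}(x),s\rangle$. Then $\mathbf E_{s\sim\mathcal D}\,r(Y_s)\le14\mu\theta$.

*Proof.* See Appendix A.2. ∎

### 2.2 Key lemma

Let $\psi(g)=g^2/(g+\nu)$. This function is convex and increasing on $[0,\infty)$.

**Lemma 3.** Under Assumptions 1 and 2, for all $k\ge0$,

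$$\mathbf E[f(x_{k+1})\mid x_k]\le f(x_k)-\mu\alpha_k\Big(\frac{\psi(\|\nabla f(x_k)\|)}{20}-126\,\theta\Big)+5L\alpha_k^2. \tag{5}$$

*Proof.* Write $x=x_k$, $\alpha=\alpha_k$, $g=\|\nabla f(x)\|$ and $h=L\alpha/2$. Fix $s_k=s$. Let $t_s=|\langle\nabla f(x),s\rangle|$, and let $\tau_s$ be the standard deviation of $Y_s$.

Suppose that $\langle\nabla f(x),s\rangle\ge0$; the other case is symmetric. Put $A=2\mathbf P(Y_s>h)-1$. By (3), the method moves to $x_-$ with probability at least $(1+\mathrm{Maj}(A))/2$. Lemma 1 then gives

$$\mathbf E[\langle\nabla f(x),x_{k+1}-x\rangle\mid x,s]\le-\alpha t_s\mathrm{Maj}(A)\le-\frac{\alpha}{15}\cdot\frac{t_s^2}{t_s+\tau_s/\sqrt M}+9\alpha\big(r(Y_s)+h\big).$$

We have $\mathbf E\,t_s=\mu g$ and $\mathbf E\,\tau_s/\sqrt M\le\nu/\sqrt d\le\sqrt{\pi/2}\,\mu\nu$. By the Cauchy–Schwarz inequality,

$$\mathbf E\frac{t_s^2}{t_s+\tau_s/\sqrt M}\ge\frac{(\mathbf E\,t_s)^2}{\mathbf E\,t_s+\mathbf E\,\tau_s/\sqrt M}\ge\frac34\mu\psi(g).$$

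Now average over $s$, apply Lemma 2, and use $f(x_{k+1})\le f(x)+\langle\nabla f(x),x_{k+1}-x\rangle+L\alpha^2/2$. ∎

**Remark 1.** Normalized SGD takes the step $-\alpha_kv/\|v\|$ with $v=\nabla f_{\mathcal B}(x_k)$, and no step if $v=0$. We have $\mathbf E_s[s\,\mathrm{sign}\langle v,s\rangle]=\mu v/\|v\|$. The computation above with $M=1$ and $h=0$ therefore gives $\mathbf E\langle\nabla f(x),v/\|v\|\rangle\ge\psi(g)/20-126\theta$. So (5), and Theorem 1 below, hold for normalized SGD with $\mu$ replaced by $1$.

## 3 Complexity analysis

We measure progress by the weighted average

$$\bar g_K=\frac{\sum_{k<K}\alpha_k\,\mathbf E\|\nabla f(x_k)\|}{\sum_{k<K}\alpha_k}.$$

For a constant stepsize, this is the expected gradient norm at a uniformly chosen iterate. It is the criterion of Chayti et al. (2025), and it bounds the criterion $\min_k\mathbf E\|\nabla f(x_k)\|$ of Boucherouite et al. from above. Our lower bounds are not claimed for that minimum.

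**Theorem 1 (upper bound).** Let Assumptions 1 and 2 hold and let $f(x_0)-f_*\le\Delta$. Then

$$\bar g_K\le U+\sqrt{U\nu},\qquad U=\frac{20\Delta+100L\sum_{k<K}\alpha_k^2}{\mu\sum_{k<K}\alpha_k}+2520\,\theta .$$

*Proof.* Take expectations in (5) and sum over $k<K$. Jensen's inequality gives $\psi(\bar g_K)\le U$. Thus $\bar g_K^2\le U\bar g_K+U\nu$, which implies the claim. ∎

Fix $d,p,L,G,\Delta$. Let $\mathcal F$ be the class of problems (1), with any $n$, together with a starting point, such that Assumptions 1 and 2 hold and $f(x_0)-f_*\le\Delta$. The worst-case error with the best constant stepsize is

$$\mathcal E(b,M,K)=\inf_{\alpha>0}\ \sup_{\mathcal F}\ \bar g_K .$$

**Theorem 2 (tight rate).** Let $G^2\le L\Delta$ and $K\ge d$. For all $b\ge1$, all odd $M$ and all $p\in[2,\infty]$,

$$\mathcal E(b,M,K)\asymp\sqrt{\frac{dL\Delta}{K}}+\Big(\frac{dL\Delta G^2}{bMK}\Big)^{1/4}+\frac{G}{b^{\frac34-\frac1{2p}}M^{\frac14}}+\frac{G}{b^{1-\frac1p}} .$$

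The upper bound is attained with $\alpha=\sqrt{\Delta/(LK)}$ and needs neither of the two conditions.

*Proof.* See Appendix A.4. ∎

For $M=1$, a run costs $3bK$ evaluations of components. Substituting a fixed budget into Theorem 2 gives the rule for the minibatch size.

**Corollary 1 (optimal minibatch size).** Let $M=1$ and $G^2\le L\Delta$. Given a budget of $3N$ evaluations, put $T=NG^2/(dL\Delta)$ and suppose that $T\ge1$. For $b\le N/d$,

$$\mathcal E(b,1,\lfloor N/b\rfloor)\asymp G\Big(b^{-\frac34+\frac1{2p}}+T^{-1/4}+\sqrt{b/T}\Big).$$

The least error over these $b$ has order $GT^{-1/4}$. It is attained up to a constant factor if and only if

$$T^{\frac{p}{3p-2}}\lesssim b\lesssim T^{1/2}.$$

The error first falls with $b$, then is flat, and then rises. For bounded noise the flat range runs from $T^{1/3}$ to $T^{1/2}$. For $p=2$ it shrinks to the single order $T^{1/2}$, so the choice of Chayti et al. is the right one when only the variance is bounded.

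In terms of a target $\varepsilon\le G$, every $b$ between $C(G/\varepsilon)^{4p/(3p-2)}$ and $C(G/\varepsilon)^2$ gives $\bar g_K\le\varepsilon$ with $O(dL\Delta G^2\varepsilon^{-4})$ evaluations. The next theorem shows that $b\le c(G/\varepsilon)^{4p/(3p-2)}$ fails with any budget.

**Theorem 3 (error floor).** Let $\Gamma$ be given by (2).

(a) Let $G^2\le L\Delta$. For every constant stepsize, every $K$ and every probability vector $(\pi_0,\dots,\pi_K)$, some problem in $\mathcal F$ has $\sum_k\pi_k\mathbf E\|\nabla f(x_k)\|\ge c\Gamma$. This covers both the average and the last iterate.

(b) Let the stepsizes be bounded, with $\sum_k\alpha_k=\infty$. There is a problem with bounded components, satisfying Assumptions 1 and 2, on which $\liminf_K\bar g_K\ge c\Gamma$ from every starting point. If also $\alpha_k\to0$, then $\limsup_K\bar g_K\le C\Gamma$ on every problem satisfying these assumptions.

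Part (b) also holds for normalized SGD, with $M=1$.

*Proof.* See Appendix A.3. ∎

The floor is not caused by the use of three points. A *memoryless ranking method* of radius $\alpha$ draws a fresh minibatch $\mathcal B$ and a fresh random seed at each iteration. It adds to $x_k$ a step of norm at most $\alpha$. The step is a fixed measurable function of the seed and of the ordering that $z\mapsto f_{\mathcal B}(x_k+z)$ induces on the ball $\|z\|\le\alpha$.

This definition allows any number of adaptively chosen trial points in the ball, rank-weighted recombination, and line searches by comparisons. We call the method *nontrivial* if, on some linear function, one step changes the expected value of that function.

**Theorem 4 (all memoryless ranking methods).** Fix $d,b,p,L,G$. For every nontrivial memoryless ranking method there is a problem satisfying Assumptions 1 and 2 on which

$$\liminf_{K\to\infty}\frac1K\sum_{k<K}\mathbf E\|\nabla f(x_k)\|\ge c\,G\,b^{-\frac34+\frac1{2p}} .$$

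The initial gap of this problem is finite but depends on the method.

*Proof.* See Appendix A.5. ∎

By Theorem 1, MiSTP with a constant $\alpha\le\mu\theta/L$ attains this order for every finite initial gap. Its floor is therefore optimal in this class.

Voting lowers the floor until it reaches order $\theta$, which happens exactly when $M\gtrsim b^{1-2/p}$. A variant of the example of Hazan et al. (2015) shows that no use of comparisons goes further.

**Proposition 1.** Let $G^2\le L\Delta$. Consider a randomized algorithm that accesses the components only by comparing $f_{\mathcal B}(x)$ with $f_{\mathcal B}(x')$, for points and multisets $\mathcal B$ of its choice with $|\mathcal B|\le b$. On some problem in $\mathcal F$, its output $\hat x$ satisfies $\mathbf E\|\nabla f(\hat x)\|\ge c\theta$.

*Proof.* See Appendix A.6. ∎

## 4 A worst-case problem

The problem is a periodic landscape that the iterates cross from left to right. Each period has a long climb and a short descent.

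- On the climb the slope is $\theta$. It is caused by one rare component, which most minibatches miss. The method climbs at a constant fraction of full speed, so a unit of height takes time proportional to $1/\theta$.
- On the descent the slope is $-g$ and the noise is large and symmetric. The method moves at a fraction $g/\nu$ of full speed, so a unit of height takes time proportional to $\nu/g^2$.

The two times agree when $g=\sqrt{\theta\nu}$. A constant fraction of the iterates then have a gradient of this size. The mechanism resembles transport by state-dependent noise in physics (Büttiker, 1987).

Multiplying all components by a positive number changes no comparison. In every lower bound it is therefore enough to meet the assumptions with $CL$, $CG$ and $C\Delta$, and to rescale at the end.

### 4.1 Construction

All components depend only on $y=x^{(1)}$. Put

$$q=\theta/\Gamma=\min\{1,\Gamma/\nu\},\qquad R=8+4/q\le12/q,$$

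and note that $1/q\le b$. Given a length $\ell>0$, let $\beta,\rho,\sigma$ be the piecewise linear functions of period $R\ell$ with the following values at their nodes.

| $y/\ell$ | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $6$ | $R-1$ | $R$ |
|---|---|---|---|---|---|---|---|---|---|
| $\beta$ | $\theta$ | $\Gamma$ | $\Gamma$ | $\Gamma$ | $\Gamma$ | $\theta$ | $\theta$ | $\theta$ | $\theta$ |
| $\rho$ | 0 | 0 | 0 | 0 | 0 | 0 | 1 | 1 | 0 |
| $\sigma$ | 0 | 0 | 1 | 1 | 0 | 0 | 0 | 0 | 0 |

Let $n=4b$. On the period $[jR\ell,(j+1)R\ell]$, where $j\in\mathbb Z$, define

$$f_i'(y)=-\beta(y)+8b\theta\,\rho(y)\,\mathbf 1[i\equiv j \bmod n]+(-1)^{i-j}G\,\sigma(y). \tag{6}$$

These derivatives are continuous and $(8b\theta/\ell)$-Lipschitz. The functions $\rho$ and $\sigma$ have disjoint supports, so the left side of Assumption 2 is at most $\max\{G,\,16b\theta n^{-1/p}\}\le16G$.

The average of (6) is $f'=-\beta+2\theta\rho$. Its integral over one period is

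$$\ell\big(-\theta R-4(\Gamma-\theta)+2\theta(R-6)\big)=0 .$$

So $f$ is periodic. Since $|f'|\le\Gamma$ everywhere and $f'>0$ on $[6\ell,(R-1)\ell]$, we have $\sup f-\inf f\le7\Gamma\ell$. Over $n$ consecutive periods, $i-j$ runs through all residues modulo $n$, so each $f_i'$ also integrates to zero. Every component is thus periodic and bounded.

Let $J=[\ell,4\ell]+R\ell\mathbb Z$ and $J_0=[2\ell,3\ell]+R\ell\mathbb Z$. Let $\bar\zeta$ denote an average of $b$ independent uniform signs. We use three properties.

- **(P1)** On $J$, $|f'|=\Gamma$.
- **(P2)** Off $J$, $f_{\mathcal B}'\le-\theta$ with probability at least $(1-\frac1{4b})^b\ge\frac34$.
- **(P3)** On $J_0$, $f_{\mathcal B}'$ has the law of $-\Gamma+G\bar\zeta$.

### 4.2 Time spent on the descent

**Lemma 4.** Let $w_k>0$ be deterministic with $\sum_kw_k=\infty$. Let $(y_k)$ be a real process whose increments, given the past, have mean $w_kv_k$ and second moment at most $\eta w_k$. Suppose that

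$$v_k\ge\tfrac14\ \text{ if }y_k\notin J,\qquad v_k\ge-2\ \text{ if }y_k\in J,\qquad v_k\le25q\ \text{ if }y_k\in J_0 .$$

If $\ell\ge200\eta/q$, then

$$\liminf_{K\to\infty}\frac{\sum_{k<K}w_k\mathbf P(y_k\in J)}{\sum_{k<K}w_k}\ge\frac1{5000}.$$

*Proof.* Let $\chi$ be the symmetric tent of height $1$ on each interval of $J_0$, and zero elsewhere. Define $H$ by $H'=1-2R\chi$. The integral of $H'$ over a period is zero, so $H$ is bounded. Also, $H'$ is Lipschitz with constant $4R/\ell\le48/(q\ell)$.

Off $J$ we have $H'(y_k)v_k\ge1/4$. On $J$ we have $H'(y_k)v_k\ge-2-50Rq\ge-602$. The second-order term in the expansion of $H$ has conditional mean at least $-24\eta w_k/(q\ell)\ge-w_k/8$. Therefore

$$\mathbf EH(y_{k+1})-\mathbf EH(y_k)\ge w_k\Big(\frac18-603\,\mathbf P(y_k\in J)\Big).$$

Sum over $k<K$, divide by $\sum_{k<K}w_k$, and let $K\to\infty$. ∎

## 5 Conclusion

We determined the worst-case average gradient norm of MiSTP with the best constant stepsize on smooth nonconvex problems, when $G^2\le L\Delta$ and $K\ge d$. For bounded gradient noise, the floor is $b^{-3/4}$ and the optimal minibatch sizes lie between the cube root and the square root of the normalized budget. Ranking more points on the same minibatch does not lower the floor of a memoryless method, while voting across minibatches does.

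The rule is a worst-case rule, and a particular data set may allow smaller minibatches. Our lower bounds for MiSTP do not cover the best iterate, and those that depend on $K$ are stated for constant stepsizes only. Rules that adapt to the observed noise, and workers that hold different data, are left for future work.

## Appendix A. Proofs

### A.1 Proof of (4) and of Lemma 1

Write $M=2j+1$. Differentiating the binomial tail gives

$$\mathrm{Maj}'(A)=M\binom{2j}{j}4^{-j}(1-A^2)^j,\qquad\text{where}\qquad\frac1{\sqrt{2M}}\le\binom{2j}{j}4^{-j}\le\frac1{\sqrt M}.$$

This proves the upper bound in (4). It also shows that $\mathrm{Maj}$ is concave on $[0,1]$, so $\mathrm{Maj}(A)\ge A$ there. For $0\le A\le1/\sqrt M$ we have $(1-A^2)^j\ge1-j/M\ge1/2$, and hence $\mathrm{Maj}'(A)\ge\sqrt M/3$. Monotonicity completes the proof of (4).

For Lemma 1, write $r=r(Y)$ and $A=2\mathbf P(Y>h)-1$. If $t\le8(r+h)$, then $t\,\mathrm{Maj}(A)\ge-t\ge t/15-9(r+h)$, which is enough.

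Now let $t>8(r+h)$. If $t-h\ge2\tau$, Chebyshev's inequality gives $A\ge1/2$. Otherwise $w=(t-h)/\tau$ lies in $(0,2)$, where $2\Phi(w)-1\ge0.47w$ by concavity. Then

$$A\ge2\Phi(w)-1-\frac{2r}{\tau}\ge\frac{0.47t-2(r+h)}{\tau}\ge\frac{t}{5\tau}.$$

In both cases $A\ge\frac15\min\{1,t/\tau\}$. By (4), $\mathrm{Maj}(A)\ge\frac1{15}\min\{1,\sqrt M\,t/\tau\}$, and the lemma follows. ∎

### A.2 Proof of Lemma 2

We use the following Berry–Esseen theorem (Chen and Shao, 2001, Theorem 2.1). If $X_1,\dots,X_b$ are independent and centered with $\sum_i\mathbf EX_i^2=1$, then

$$\sup_w\Big|\mathbf P\Big(\sum_iX_i\le w\Big)-\Phi(w)\Big|\le4.1\sum_i\mathbf E\min\{X_i^2,|X_i|^3\}. \tag{7}$$

Let $\xi=\nabla f_i(x)-\nabla f(x)$ for a uniform index $i$, and let $\Sigma=\mathbf E\,\xi\xi^\top$. We may assume that $\Sigma\ne0$. Then $Q(s)=s^\top\Sigma s$ is positive for almost every $s$. Define

$$S(s)=\mathbf E_\xi\big[|\langle\xi,s\rangle|^3\,\mathbf 1_{\|\xi\|\le b\theta}\big],\qquad Q_1(s)=\mathbf E_\xi\big[\langle\xi,s\rangle^2\,\mathbf 1_{\|\xi\|>b\theta}\big]\le Q(s).$$

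The variance of $Y_s$ is $Q(s)/b$. Apply (7), using the cube when $\|\xi\|\le b\theta$ and the square otherwise. This gives

$$r(Y_s)\le4.1\Big(\frac{S(s)}{b\,Q(s)}+\sqrt{\frac{Q_1(s)}{b}}\Big). \tag{8}$$

*Second term.* For finite $p$ we have $b\theta=Gb^{1/p}$, so

$$\mathbf E\big[\|\xi\|^2\mathbf 1_{\|\xi\|>b\theta}\big]\le G^p(b\theta)^{2-p}=b\theta^2.$$

For $p=\infty$ this expectation is zero. Hence $\mathbf E_s\sqrt{Q_1(s)/b}\le\theta/\sqrt d\le\sqrt{\pi/2}\,\mu\theta$.

*First term.* Let $z$ be standard Gaussian and let $w\ge0$. Reweighting the law of $z$ by $e^{-wQ(z)}$ gives a centered Gaussian law with covariance $(I+2w\Sigma)^{-1}\preceq I$. For fixed $\xi$, the variable $\langle\xi,z\rangle$ is Gaussian under this law, with standard deviation at most $\|\xi\|$. Its third absolute moment is thus at most $2\sqrt{2/\pi}\,\|\xi\|$ times its second moment. Averaging over $\xi$ gives

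$$\mathbf E_z\big[S(z)e^{-wQ(z)}\big]\le2\sqrt{2/\pi}\;b\theta\;\mathbf E_z\big[Q(z)e^{-wQ(z)}\big].$$

Integrating over $w\in(0,\infty)$ gives $\mathbf E_z[S(z)/Q(z)]\le2\sqrt{2/\pi}\,b\theta$. The ratio $S/Q$ is homogeneous of degree one, so dividing by $\mathbf E\|z\|$ gives $\mathbf E_s[S(s)/Q(s)]\le2\mu b\theta$.

The mean of (8) is therefore at most $4.1(2+\sqrt{\pi/2})\mu\theta\le14\mu\theta$. ∎

### A.3 Proof of Theorem 3

We first record two facts that are also used in Appendix A.4.

**Symmetric noise.** Suppose that the components are $L'$-smooth and that $Y_s=t+Z$, with $t$ deterministic and $Z$ symmetric. Let $P_\pm$ be the probabilities of moving to $x_\pm$, given $s$. By (3), a worker votes for each of $x_\pm$ with probability at least $\mathbf P(Z>|t|+L'\alpha/2)$. By (4), it follows that $P_\pm\ge(1-A)/2$, where

$$A=\sqrt M\;\mathbf P\big(|Z|\le|t|+L'\alpha/2\big).$$

Consequently,

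$$|P_+-P_-|\le A,\qquad P_++P_-\ge1-A. \tag{9}$$

If the components depend only on $y=x^{(1)}$, the trial points lie at $y\pm\alpha|s^{(1)}|$. A worker votes right if $f'_{\mathcal B}(y)<-L'\alpha/2$, and left if $f'_{\mathcal B}(y)>L'\alpha/2$. So (9) also holds with $f_{\mathcal B}'(y)$ in place of $Y_s$.

Write the conditional mean of $y_{k+1}-y_k$ as $\mu\alpha_kv_k$, so that $|v_k|\le1$. The atoms of $\bar\zeta$ are $2/b$ apart and have mass at most $1/\sqrt b$. Thus

$$\sqrt M\;\mathbf P(G|\bar\zeta|\le w)\le2w/\nu\qquad\text{for }w\ge G/b. \tag{10}$$

In particular, $|v_k|\le2w/\nu$ whenever $f'_{\mathcal B}(y_k)$ has the law of $t+G\bar\zeta$ and $w\ge\max\{G/b,\,|t|+L'\alpha_k/2\}$.

**Long steps.** Let $0<\gamma\le\sqrt{L\Delta}$ and $\alpha>\gamma/L$. Take $n=1$, $f(x)=\frac L2\|x\|^2$ and $\|x_0\|=\gamma/(2L)$. This problem is in $\mathcal F$. Both trial points are always worse than $x_0$, so

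$$\|\nabla f(x_k)\|=\gamma/2\quad\text{for all }k. \tag{11}$$

**Proof of (b).** Let $\alpha_k\le\bar\alpha$. Use problem (6) with any $\ell\ge\max\{200b\bar\alpha,\,8b\theta/L\}$. Its smoothness constant $L'=8b\theta/\ell$ satisfies $L'\le L$ and $L'\bar\alpha\le\theta$.

Off $J$, (P2) and (4) give $v_k\ge\mathrm{Maj}(1/2)\ge1/2$. On $J_0$, (P3) and (10) with $w=2\Gamma$ give $|v_k|\le\min\{1,4\Gamma/\nu\}\le4q$. The second moment of an increment is at most $\alpha_k^2\,\mathbf E|s^{(1)}|\le\bar\alpha\mu\alpha_k$.

Lemma 4 therefore applies with $w_k=\mu\alpha_k$ and $\eta=\bar\alpha$. Together with (P1), it gives

$$\liminf_K\bar g_K\ge\Gamma/5000. \tag{12}$$

Normalized SGD moves right by $\alpha_k$ if $f'_{\mathcal B}<0$ and left by $\alpha_k$ if $f'_{\mathcal B}>0$. The same argument applies to it with $w_k=\alpha_k$.

If $\alpha_k\to0$, then $U\to2520\theta$ in Theorem 1. This gives the upper bound, and Remark 1 gives it for normalized SGD.

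**Proof of (a).** If $\alpha>\Gamma/L$, use (11) with $\gamma=\Gamma$. Otherwise use the problem above with $\bar\alpha=\Gamma/L$ and $\ell=200b\Gamma/L$. Then

$$\sup f-\inf f\le1400\,b\Gamma^2/L\le1400\,G^2/L\le1400\,\Delta,$$

so every starting point is admissible after rescaling.

Let $\Lambda(x)=\sum_k\pi_k\mathbf E[\|\nabla f(x_k)\|\mid x_0=x]$. The iterates form a time-homogeneous Markov chain, so

$$\frac1m\sum_{j<m}\mathbf E\,\Lambda(x_j)=\sum_k\pi_k\,\frac1m\sum_{j<m}\mathbf E\|\nabla f(x_{j+k})\|.$$

By (12), the lower limit of the right side as $m\to\infty$ is at least $\Gamma/5000$. Hence $\Lambda(x)\ge\Gamma/10000$ for some $x$. Take this $x$ as the starting point. ∎

### A.4 Proof of Theorem 2

Put $u=\sqrt{dL\Delta/K}$. The claimed rate has the order of $u+\sqrt{u\nu}+\Gamma$. With $\alpha=\sqrt{\Delta/(LK)}$, Theorem 1 has $U\lesssim u+\theta$, which gives the upper bound.

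For the lower bound, fix $\alpha>0$. Theorem 3(a) gives a problem with error at least $c\Gamma$. It remains to give one with error at least $cu$ and one with error at least $c\sqrt{u\nu}$.

For $0<\gamma\le\sqrt{L\Delta}$, let $\varphi_\gamma$ be a function on $\mathbb R$ with

$$\varphi_\gamma'(y)=\min\{0,\,-\gamma+L(y-\Delta/\gamma)_+\}.$$

It is convex, $L$-smooth and $\gamma$-Lipschitz, and $\varphi_\gamma(0)-\inf\varphi_\gamma\le2\Delta$. Its slope is $-\gamma$ for $y\le\Delta/\gamma$.

#### The term $u$

Let $\gamma=u/8$, which is admissible because $K\ge d$. Write $x=(y,x^\perp)$. Take $n=1$, $x_0=0$ and

$$f(x)=\varphi_\gamma(y)+\tfrac L2\|x^\perp\|^2 .$$

By (11) we may assume that $\alpha\le\gamma/L$. We claim that

$$\mathbf E[y_{k+1}-y_k\mid x_k]\le\frac{16\gamma}{Ld}. \tag{13}$$

For $d\le3$ this follows from $\alpha\le\gamma/L$. Let $d\ge4$. Orient $s$ so that $w=s^{(1)}>0$, and condition on $w$. Put

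$$W=-L\langle x_k^\perp,s^\perp\rangle,\qquad a=L\alpha(1-w^2)/2.$$

The method moves right only if $W\ge a-\gamma w$. If $-W>a+\gamma w$, the left point is strictly better than $x_k$, and by convexity it is chosen. Since $W$ is symmetric, the probability of moving right exceeds that of moving left by at most $\mathbf P(|W-a|\le\gamma w)$.

The vector $s^\perp$ is uniform on a sphere in $\mathbb R^{d-1}$, and $d-1\ge3$. So either $W=0$, or $W$ has a symmetric density that is nonincreasing on $(0,\infty)$. Such a density is at most $1/(2z)$ at $z>0$. If $\gamma w\le a/2$, it follows that $\mathbf P(|W-a|\le\gamma w)\le2\gamma w/a$. Otherwise this bound is trivial. The left side of (13) is thus at most

$$\frac{4\gamma}{L}\,\mathbf E\frac{w^2}{1-w^2}=\frac{4\gamma}{L(d-3)}\le\frac{16\gamma}{Ld}.$$

Here $w^2/(1-w^2)$ is a ratio of independent chi-squared variables with $1$ and $d-1$ degrees of freedom. This proves (13).

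Since $n=1$, we have $f(x_k)\le f(0)$, and hence $y_k\ge0$. For $k<K$, Markov's inequality gives

$$\mathbf P(y_k>\Delta/\gamma)\le\frac{16K\gamma^2}{dL\Delta}=\frac14.$$

Therefore $\bar g_K\ge3\gamma/4\ge cu$.

#### The term $\omega=\sqrt{u\nu}$

If $u<\theta$ then $\omega\le\Gamma$, and if $u>10^{-6}\nu$ then $\omega\le1000u$. Both cases are already covered. So we may assume that $\theta\le u\le10^{-6}\nu$, and hence

$$G/b\le u\le\omega/1000,\qquad \omega\le\nu/1000\le\sqrt{L\Delta}. \tag{14}$$

Let $\alpha_*=\sqrt{\Delta/(LK)}=u/(L\sqrt d)$.

**Case $\alpha\le\alpha_*$: the iterates advance too slowly.** Let $\gamma=\omega/8$ and $x_0=0$, and take the two components $\varphi_\gamma(y)\pm Gy$. We have $|\varphi_\gamma'|+L\alpha/2\le2\gamma$ and $2\gamma\ge G/b$. So (10) gives $|v_k|\le4\gamma/\nu$ at every point.

Split $y_k$ into the sum of its conditional mean increments and a martingale. Since $K\alpha\mu\le\Delta/u$ and $u\nu=64\gamma^2$, we get for $k<K$

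$$\mathbf E|y_k|\le\frac{4K\alpha\mu\gamma}{\nu}+\alpha\sqrt K\le\frac{\Delta}{16\gamma}+\sqrt{\frac\Delta L}\le\frac{\Delta}{4\gamma}.$$

Markov's inequality again gives $\bar g_K\ge3\gamma/4\ge c\omega$.

**Case $\alpha>\alpha_*$: noise drives the iterates away from the minimizer.** Let $\lambda=u/(\alpha\sqrt d)<L$ and $x_0=0$. Take the $2d$ components

$$\tfrac\lambda2\|x\|^2\pm Gx^{(j)},\qquad j=1,\dots,d.$$

Write $g_k=\|\nabla f(x_k)\|=\lambda\|x_k\|$. For each $s$, the noise $Y_s-\mathbf EY_s$ is symmetric with standard deviation $G/\sqrt{bd}$. By (7), its distribution function is within $4.1\sqrt{d/b}\sum_j|s^{(j)}|^3$ of the matching Gaussian one. Also, $\sqrt{M/b}=G/(b\nu)\le u/\nu$. So the quantity $A$ in (9) satisfies

$$A(s)\le\frac1\nu\Big(\sqrt d\,|\langle\nabla f(x_k),s\rangle|+\frac u2+8.2\,u\sqrt d\sum_j|s^{(j)}|^3\Big).$$

For a unit vector $e$ we have $\mathbf E\langle e,s\rangle^2=1/d$ and $\mathbf E\langle e,s\rangle^4\le3/d^2$. Hölder's inequality then gives

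$$\mathbf E_sA(s)\le\frac{g_k+26u}{\nu},\qquad\mathbf E_s\big[|\langle\nabla f(x_k),s\rangle|A(s)\big]\le\frac{g_k}{\sqrt d}\cdot\frac{g_k+26u}{\nu}.$$

Now $g_{k+1}^2-g_k^2=2\lambda\langle\nabla f(x_k),x_{k+1}-x_k\rangle+\lambda^2\|x_{k+1}-x_k\|^2$. By (9) and $\lambda\alpha=u/\sqrt d$,

$$\mathbf E[g_{k+1}^2-g_k^2\mid x_k]\ge\frac{u^2}{d}\Big(1-\frac{g_k+26u}{\nu}-\frac{2g_k(g_k+26u)}{\omega^2}\Big).$$

By (14), the right side is at least $u^2/(2d)$ when $g_k\le\omega/4$.

Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(z)=(1-16z/\omega^2)_+$. On $[0,\infty)$ we have $0\le\Psi\le\omega^2/32$, and $\Psi'$ is $(16/\omega^2)$-Lipschitz. Since $|g_{k+1}^2-g_k^2|\le(u/\sqrt d)(2g_k+u)$,

$$\mathbf E[\Psi(g_{k+1}^2)-\Psi(g_k^2)\mid x_k]\ge\frac{u^2}{d}\Big(\frac12\Psi'(g_k^2)-\frac{8(2g_k+u)^2}{\omega^2}\Big).$$

The bracket is at least $1/4$ if $g_k\le\omega/20$, and at least $-9$ if $g_k\le\omega/2$. If $g_k>\omega/2$, then $g_{k+1}>\omega/4$ and the left side is zero. Summing over $k<K$ and using $Ku^2/d=L\Delta$ gives

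$$\frac{\omega^2}{32}\ge L\Delta\Big(\frac14-\frac{10}{K}\sum_{k<K}\mathbf P(g_k>\omega/20)\Big).$$

As $\omega^2\le L\Delta$, the average of these probabilities is at least $1/50$. Hence $\bar g_K\ge\omega/1000$. ∎

### A.5 Proof of Theorem 4

Set $M=1$ in (2). Let $e$ be a unit vector such that the method changes the expected value of the linear function $\langle e,x\rangle$. All our components depend only on $y=\langle e,x\rangle$.

Every function that is strictly decreasing in $y$ on the ball induces the same ordering of the ball. So does every strictly increasing one. Write the mean increments of $y$ in these two cases as $\bar m+m$ and $\bar m-m$. By nontriviality, $\bar m$ and $m$ are not both zero.

Replacing $e$ by $-e$ changes the sign of $\bar m$ only. Giving the method the components $-f_i$ in place of $f_i$ changes the sign of $m$ only. The second change is allowed because $f$ will be bounded. So we may assume that $\bar m,m\ge0$.

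**Removing near ties.** Take components with $L'$-Lipschitz derivatives. Replace each $f_i$ by the $n'$ functions $f_i+z_jy$, where $z_1,\dots,z_{n'}$ are equally spaced from $-\theta/2$ to $\theta/2$. This leaves $f$ unchanged. It adds to $f'_{\mathcal B}$ an independent term of absolute value at most $\theta/2$, and it raises the noise bound by at most $G$.

Conditioning on everything except one of the sampled $z_j$ gives

$$\mathbf P\big(|f_{\mathcal B}'(y)|\le L'\alpha\big)\le2bL'\alpha/\theta+1/n'.$$

Outside this event, $f_{\mathcal B}$ is strictly monotone in $y$ on the ball. In both problems below, $L'\to0$ as $\ell\to\infty$. So as $\ell,n'\to\infty$, the mean increment at $y$ is

$$\bar m+m\,A(y)+o(1),\qquad A(y)=2\mathbf P(f'_{\mathcal B}(y)<0)-1,$$

uniformly in $y$. We take $\ell$ and $n'$ large enough for the bounds below and for $L'\le L$.

**Case $\bar m\le16qm$.** Here $m>0$. Use problem (6), perturbed as above. By (P2), $A\ge1/2$ off $J$. By (P3) and (10), $|A|\le\mathbf P(G|\bar\zeta|\le2\Gamma)\le4q$ on $J_0$. Lemma 4 therefore applies with $w_k=m$ and $\eta=\alpha^2/m$. With (P1), it gives the bound $\Gamma/5000$.

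**Case $\bar m>16qm$.** Use the two components $\Gamma\ell\sin(y/\ell)\pm Gy$, perturbed as above. By (10), $|A|\le4q$ everywhere, so the mean increment lies in $[\bar m/2,\,3\bar m/2]$.

Define $H$ by $H'(y)=\frac12-\cos^2(y/\ell)$. It is bounded and $|H''|\le1/\ell$. For $\ell\ge4\alpha^2/\bar m$,

$$\mathbf EH(y_{k+1})-\mathbf EH(y_k)\ge\bar m\Big(\frac18-\frac32\,\mathbf E\cos^2(y_k/\ell)\Big).$$

So the averages of $\mathbf E\cos^2(y_k/\ell)$ have lower limit at least $1/12$. Since $\|\nabla f(x_k)\|\ge\Gamma\cos^2(y_k/\ell)$, we get the bound $\Gamma/12$.

In both cases, dividing the components by $17$ restores Assumption 2. ∎

### A.6 Proof of Proposition 1

Let $n=4b$, $y=x^{(1)}$ and $x_0=0$. Given a function $\varphi$ with $|\varphi'|\le\theta/2$, set

$$f_1=(n-1)\theta y+n\varphi(y),\qquad f_i=-\theta y\quad(i\ge2).$$

Then $f=\varphi$, and Assumption 2 holds with $8G$.

Since $f_1'\ge(2b-1)\theta>(b-1)\theta$, a minibatch loss with $|\mathcal B|\le b$ is strictly increasing in $y$ if $1\in\mathcal B$. It is strictly decreasing otherwise. No comparison depends on $\varphi$, so neither does the law of $\hat x$.

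Let $\varphi_\pm'(y)$ be the projection of $Ly/n\pm\theta/2$ onto $[-\theta/2,\theta/2]$. For both choices the components are $L$-smooth, and the initial gap is at most $b\theta^2/L\le G^2/L\le\Delta$. At every $y$ we have $|\varphi_+'(y)|+|\varphi_-'(y)|\ge\theta/2$. Hence $\mathbf E\|\nabla f(\hat x)\|\ge\theta/4$ for one of the two problems. Dividing its components by $8$ places it in $\mathcal F$. ∎
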